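# A covering-packing duality between source and channel coding for general quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of finite-dimensional quantum channels is known only to deliver a source within distortion $D$. For every source and every distortion observable, each rate below the strong-converse rate of entanglement-assisted compression is shown to be achievable over all such channels by one entanglement-assisted code. The least capacity of such a channel is found exactly for every classical source, and for maximally mixed quantum sources whose distortion observable has an irreducible symmetry. The theorem $C\ge R_U(D)$ of Agarwal and Mitter is a commutative special case. Its literal quantum version is false: with their source and a permutation-invariant distortion observable, the capacity can be zero while the rate-distortion function is the full entropy. For additive distortion, the ordinary entanglement-assisted rate-distortion function is again the exact answer in two cases. These are i.i.d. quantum sources above the minimum distortion, and arbitrary classical sources with bounded per-letter distortion, under the $\liminf$ criterion and outside countably many $D$.

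## 1. Introduction

Suppose that the only thing known about a quantum channel $b$ is that it delivers a certain source within distortion $D$.

In more detail, at block-length $n$ the source is a state on the input of $b$, purified by a reference system. A distortion observable is measured on the reference and the channel output. The probability that the outcome exceeds $nD$ tends to zero. The channel may have any memory and may change arbitrarily with $n$. All systems are finite-dimensional, and codes may use shared entanglement unless stated otherwise.

Two problems are attached to this hypothesis:

- *Covering problem:* compress the source to one of $M$ messages, so that the distortion is at most $nD$ with the largest possible probability $p(M)$.
- *Packing problem:* send messages reliably over $b$. The infimum of the capacities of all channels satisfying the hypothesis is denoted by $C_{\min}(D)$.

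Agarwal and Mitter [1] considered classical channels, a source $U$ uniform on a type class, and a permutation-invariant distortion function. They proved that the capacity is at least the rate-distortion function $R^P_U(D)$, provided that this function agrees with its $\liminf$ version. Their proof rests on one number which governs both problems: the probability that a random codeword falls in a distortion ball.

Here that number is replaced by the value $s(M)$ of a semidefinite program. A primal solution gives a source code, and a dual solution gives a channel code with $M$ messages. If $\epsilon(b)$ is the excess-distortion probability of $b$, then
$$
\text{error over } b\ \le\ 4\epsilon(b)+20\sqrt{s(M)},\qquad
\sqrt{p(M')}\ \ge\ \sqrt{s(M)}-\sqrt{(M+1)/M'} .
$$
*These two inequalities are the covering-packing duality of this paper.* They hold at every block-length, without symmetry or commutativity, and the channel code does not depend on $b$.

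The consequences are as follows.

1. For every source and distortion observable, $C_{\min}(D)$ is at least the rate below which compression succeeds with vanishing probability. Equality holds under a symmetry condition which includes that of [1]. For every classical source, $C_{\min}(D)$ equals a pointwise variant of this rate, and the channel code needs no entanglement (Theorem 1).
2. The theorem of [1] follows. However, its statement becomes false when the distortion observables do not commute, even for the same source and under permutation invariance (Theorem 2(a), (b)).
3. For additive distortion, the ordinary rate-distortion function is again the answer. This is proved for i.i.d. quantum sources above the minimum distortion. It is also proved for arbitrary classical sources with bounded per-letter distortion, under the $\liminf$ criterion and outside countably many $D$ (Theorem 2(c), (d)).

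Theorem 1 is operational in the sense of [1]: no mutual information formula enters its proof. Appendix A gives the intuition.

## 2. Literature survey

Agarwal, Sahai and Mitter proved the classical statement for i.i.d. sources [2], and later treated $\psi$-mixing sources [3]. Elkayam and Feder [4] proved it for general classical sources which are "sphere packing optimal". This means that, within a set of probability tending to one, each distortion ball has probability at most $e^{-n(R(D)-o(1))}$. For finite alphabets their result is contained in Theorem 1. The role of $\liminf$ rates in separation theorems goes back to the lossless work of Vembu, Verdú and Steinberg [5]. All these papers concern classical channels.

Datta, Hsieh and Wilde [6] found the entanglement-assisted rate-distortion function and proved separation over *memoryless* quantum channels. The excess-distortion criterion used below is that of Datta, Renes, Renner and Wilde [7], who gave one-shot compression bounds.

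Coding over incompletely known channels has been studied for compound memoryless quantum channels [8] and for almost i.i.d. channels [9, 10]. Closer in spirit is the work of Pfister et al. [11], who bound the quantum capacity of qubit channels with arbitrarily correlated errors from two observed error rates. Theorem 1 refers neither to a memoryless channel nor to a particular test.

Several tools are borrowed:

- The constraints of the semidefinite program are those of non-signalling channel simulation [12, 13]. Relations between simulation and coding for a *known* channel appear in [14, 15].
- The channel code is a position-based code [16], analysed by the Hayashi–Nagaoka inequality [17].
- The source code is a form of the state-splitting protocol of [18].
- The treatment of additive distortion uses Herbst's argument [19], and a smoothing step inspired by semigroup converses [20, 21].

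No novelty is claimed for the source-coding estimates taken by themselves. The contribution is the construction of a universal channel code from the dual of the covering program, and the resulting values of $C_{\min}(D)$ for quantum channels.

## 3. Notation and definitions

Logarithms are natural. The block-length $n$ ranges over an infinite set of positive integers and is usually suppressed. A code of rate $R\ge0$ has $\lceil e^{nR}\rceil$ messages. Identity factors in tensor products are often omitted.

*Sources and channels.* At each block-length there are an input space $A$, an output space $B$, and a source state $\rho$ on $A$. The space $A$ is taken to be the support of $\rho$. A channel with a larger input space is restricted to $A$, which cannot increase its capacity.

Let $\{|x\rangle\}$ be an eigenbasis of $\rho$, let the reference $A'$ be a copy of $A$, and put $|\Gamma\rangle=\sum_x|x\rangle_{A'}|x\rangle_A$. The purified source is $\rho_{A'}^{1/2}|\Gamma\rangle$.

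For an operator $W:A\to BE$, put $|W\rangle=(I\otimes W)|\Gamma\rangle$ and $J_W=\operatorname{Tr}_E|W\rangle\langle W|$. Then
$$
\operatorname{Tr}_{BE}|W\rangle\langle V|=(V^\dagger W)^{\mathsf T}. \tag{1}
$$
A channel is a map $\xi\mapsto\operatorname{Tr}_E V\xi V^\dagger$, where the *dilation* $V$ is an isometry. Its Choi operator is $J_V$. The Choi operators of channels are exactly the $J\ge0$ with $\operatorname{Tr}_BJ=I$. A *general channel* $b$ is any sequence of channels, one for each block-length.

*Distortion.* A distortion observable is an operator $\Delta\ge0$ on $A'B$. Let $\Pi$ be its spectral projector for $[0,nD]$. The success probability of a channel with Choi operator $J$ is $\operatorname{Tr}[\rho^{1/2}\Pi\rho^{1/2}J]$, and
$$
\epsilon(b)=1-\operatorname{Tr}[\rho^{1/2}\Pi\rho^{1/2}J]. \tag{2}
$$
If $\epsilon(b)\to0$, then $b$ *directly communicates the source within distortion $D$*. Such a channel is called *admissible*.

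The source is called *classical* if $\Delta=\sum_x|x\rangle\langle x|\otimes\Delta_x$. In this case write $\rho=\sum_xP(x)|x\rangle\langle x|$ and $\Pi=\sum_x|x\rangle\langle x|\otimes\Pi_x$. The operators $\Delta_x$ need not commute.

The problem is called *homogeneous* if, at each block-length, $\rho$ is maximally mixed and $\Delta$ commutes with all $u_g\otimes u'_g$. Here $u$ and $u'$ are unitary representations of a compact group on $A'$ and $B$, and $u$ is irreducible.

The source $U$ of [1] is uniform on the set $\mathcal U^n$ of sequences of type $p_X$. With a permutation-invariant distortion, $\Delta_{\pi x}=\pi\Delta_x\pi^\dagger$, it gives a homogeneous problem. Indeed, coordinate permutations and diagonal sign matrices together act irreducibly on $\mathbb C^{\mathcal U^n}$. Another example is $n$ maximally mixed qubits, with a distortion which is any function of the Pauli error.

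*Channel codes.* The terminals share an arbitrary state. The sender prepares the channel input from the message and its share. The receiver measures the output together with its share. The capacity $C(b)$ is the supremum of rates at which the maximal error probability can tend to zero. Put
$$
C_{\min}(D)=\inf\{C(b): b\text{ admissible}\}.
$$

*Source codes.* The terminals again share an arbitrary state. The sender measures $A$ with its share and sends one of $M$ outcomes. The receiver prepares $B$ from the outcome and its share. A source code is thus itself a channel from $A$ to $B$. Let $p(M)$ be the supremum of its success probability. Four rates are used:

- $R^P(D)$ is the infimum of $R$ such that $p(\lceil e^{nR}\rceil)\to1$.
- $R^P(D,\inf)$ is the infimum of $R$ such that $\liminf\,(1-p(\lceil e^{nR}\rceil))=0$.
- The *strong-converse rate* $R^S(D)$ is the supremum of $R$ such that $p(\lceil e^{nR}\rceil)\to0$. It is $0$ if there is no such $R$.
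- For a classical source, let $a(x)$ be the success probability of a code on input $x$. The *pointwise rate* $R^W(D)$ is the infimum of $R$ for which there are a constant $c>0$ and codes of rate $R$ with $\liminf P\{x:a(x)<c\}=0$.

## 4. Quantum covering-packing duality

**Theorem 1.** *Assume that an admissible channel exists.*

*(a) For every source and every distortion observable,*
$$R^S(D)\le C_{\min}(D)\le R^P(D,\inf).$$
*For each $R<R^S(D)$, one sequence of codes of rate $R$ is reliable over every admissible channel.*

*(b) If the problem is homogeneous, then $C_{\min}(D)=R^S(D)$.*

*(c) If the source is classical, then $C_{\min}(D)=R^W(D)$. Every smaller rate is achievable over each admissible channel without shared entanglement.*

**Proof.** Codes for the two problems are built in parallel at a fixed block-length. Limits are taken at the end.

*The common optimization problem:*

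For $\gamma\ge1$, define
$$
s(\gamma)=\max\left\{\operatorname{Tr}[\rho^{1/2}\Pi\rho^{1/2}J]:\ 0\le J\le I\otimes S,\ \ \operatorname{Tr}_BJ\le I,\ \ \operatorname{Tr}S\le\gamma\right\}. \tag{3}
$$
The choice $J=\eta I$, $S=2\eta I$ is strictly feasible for small $\eta>0$. Hence the dual program attains the same value. That is, there are $Y\ge0$ on $A'B$ and $Z\ge0$ on $A'$ with
$$
Y+Z\otimes I\ \ge\ \rho^{1/2}\Pi\rho^{1/2},\qquad
\operatorname{Tr}Z+\gamma\,\|\operatorname{Tr}_{A'}Y\|=s(\gamma). \tag{4}
$$
Assume $\Pi\neq0$, so that $s(\gamma)>0$. Otherwise the bounds (5) and (6) below are trivial.

*Code construction:*

- *Channel-coding problem.* Take $\gamma=M$ in (4), and put
$$
t=\sqrt{s(M)},\qquad \tau=\rho+Z/t,\qquad \tilde Y=\tau^{-1/2}Y\tau^{-1/2},\qquad T=\tilde Y(\tilde Y+tI)^{-1}.
$$
Let $\hat\tau=\tau/\operatorname{Tr}\tau$, and note that $\operatorname{Tr}\tau\ge1$. The terminals share $M$ copies of $\hat\tau_{A'}^{1/2}|\Gamma\rangle$, with the receiver holding $A'_1,\dots,A'_M$. To send $m$, the sender feeds $A_m$ into the channel. Let $T_m$ be $T$ acting on $A'_mB$. The receiver measures
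$$Q_m=\Big(\sum_jT_j\Big)^{-1/2}T_m\Big(\sum_jT_j\Big)^{-1/2}.$$
Here and below, inverses are taken on supports.

- *Source-coding problem.* Let $(J,S)$ attain (3), let $g=\gamma+1$, and fix a state $\sigma_0$ on $B$. The operator $J+(I-\operatorname{Tr}_BJ)\otimes\sigma_0$ equals $J_W$ for an isometry $W$. Its success probability is at least $s(\gamma)$. Also $J_W\le g\,I\otimes\sigma$ for the state $\sigma=(S+(g-\operatorname{Tr}S)\sigma_0)/g$.

  Let $|\sigma\rangle_{BB'}$ purify $\sigma$. For matrices, $\alpha\alpha^\dagger\le\beta\beta^\dagger$ implies $\alpha=\beta k$ with $\|k\|\le1$. Applied to the purifications $g^{-1/2}|W\rangle$ and $|\Gamma\rangle|\sigma\rangle$, this gives a contraction $K:AB'\to E$ such that
$$K\big(|x\rangle\otimes|\sigma\rangle\big)=g^{-1/2}W|x\rangle\quad\text{for all }x.$$
The terminals share $M$ copies of $|\sigma\rangle$, with the receiver holding $B_1,\dots,B_M$. Let $K_m$ be $K$ acting on $AB'_m$, and put $F_m=K_m^\dagger K_m$ and $F=\sum_mF_m$. The sender measures with operators $K_mF^{-1/2}$ and sends $m$. On the kernel of $F$ it sends $1$. The receiver outputs $B_m$.

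*Error analysis for the channel-coding problem:*

Let $b$ be any channel, with dilation $V$. Put $v=\rho^{1/2}|V\rangle$ and $L=\tau^{-1/2}\rho^{1/2}$. Then $v$ is a unit vector, $\|(I-\Pi)v\|^2=\epsilon(b)$, and $\|L\|\le1$. By the definition of $\tau$,
$$
\tau^{1/2}|V\rangle=L\Pi v+L(I-\Pi)v+\tau^{-1/2}(Z/t)|V\rangle .
$$
The three terms are bounded in turn.

Since $Z\le t\tau$, (4) gives $L\Pi L^\dagger\le\tilde Y+tI$. Since $I-T=t(\tilde Y+tI)^{-1}$, it follows that $\|(I-T)^{1/2}L\Pi\|\le\sqrt t$. The second term has norm at most $\sqrt{\epsilon(b)}$. By (1) and $Z/t\le\tau$, the squared norm of the third term is
$$
\operatorname{Tr}[(Z/t)\tau^{-1}(Z/t)]\le\operatorname{Tr}(Z/t)\le t .
$$
Therefore
$$
\operatorname{Tr}\big[(I-T)\hat\tau^{1/2}J_V\hat\tau^{1/2}\big]\le\big(\sqrt{\epsilon(b)}+2\sqrt t\big)^2\le2\epsilon(b)+8t .
$$

When $m$ is sent, the state of $A'_mB$ is $\hat\tau^{1/2}J_V\hat\tau^{1/2}$. For $j\ne m$, the state of $A'_jB$ is $\hat\tau\otimes\zeta$ for some state $\zeta$. From $T\le\tilde Y/t$ and (4),
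$$
\operatorname{Tr}[T(\hat\tau\otimes\zeta)]\le t^{-1}\operatorname{Tr}[Y(I\otimes\zeta)]\le t/M .
$$
The Hayashi–Nagaoka inequality [17] states that $I-Q_m\le2(I-T_m)+4\sum_{j\ne m}T_j$ whenever $0\le T_j\le I$. Thus, for every message and every channel,
$$
\Pr(\text{error})\le4\epsilon(b)+20\sqrt{s(M)}. \tag{5}
$$

For a classical source, dephasing $Y$ and $Z$ in the basis $|x\rangle$ of $A'$ preserves (4). Then $\tau$ is diagonal and every $Q_m$ is block diagonal. The receiver may therefore begin by measuring each $A'_j$ in this basis. The shared state can thus be replaced by a random codebook drawn i.i.d. from $\hat\tau$, and (5) needs only common randomness.

*Error analysis for the source-coding problem:*

Let $\Psi=\rho^{1/2}|\Gamma\rangle\otimes|\sigma\rangle^{\otimes M}$, write $\langle\cdot\rangle$ for expectation in $\Psi$, and put $\mu=M/g$. The definition of $K$ gives $\langle\sigma|K^\dagger K|\sigma\rangle=I_A/g$. Hence $\langle F_m\rangle=1/g$, $\langle F_m^2\rangle\le1/g$, and $\langle F_mF_j\rangle=1/g^2$ for $j\ne m$. It follows that $\langle(F-\mu)^2\rangle\le\mu$, and so
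$$
\sum_m\big\|K_m(F^{-1/2}-\mu^{-1/2})\Psi\big\|^2
\le\big\langle(1-\sqrt{F/\mu})^2\big\rangle
\le\big\langle(1-F/\mu)^2\big\rangle\le1/\mu .
$$
Let $\Pi_m$ be $\Pi$ acting on $A'B_m$. The code succeeds with probability at least $\sum_m\|\Pi_mK_mF^{-1/2}\Psi\|^2$. Moreover, $\mu^{-1}\sum_m\|\Pi_mK_m\Psi\|^2$ is the success probability of $J_W$. The triangle inequality now gives
$$
\sqrt{p(M)}\ge\sqrt{s(\gamma)}-\sqrt{(\gamma+1)/M}. \tag{6}
$$

*Converse bounds:*

- *Source-coding problem.* The Choi operator $J$ of any source code with $M$ messages satisfies
$$
J\le I\otimes S\quad\text{for some }S\ge0\text{ with }\operatorname{Tr}S=M. \tag{7}
$$
To see this, let $\phi$ be the receiver's marginal of the shared state. Run the encoder on $|\Gamma\rangle$, and let $\theta_m\ge0$ be the operator left on $A'$ and the receiver's share with outcome $m$. Then $\sum_m\theta_m=I\otimes\phi$, so $\theta_m\le I\otimes\phi$. If $\mathcal D_m$ are the decoding channels, take $S=\sum_m\mathcal D_m(\phi)$. In particular, $p(M)\le s(M)$.

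- *Channel-coding problem.* Let $V,W:A\to BE$ be isometries with $V^\dagger W\ge\sqrt c\,I$, $J_W\le I\otimes S$ and $\operatorname{Tr}S\le\gamma$. Then every code with $M$ messages for the channel with dilation $V$ has maximal error $e$ satisfying
$$
\sqrt e\ge\sqrt c-\sqrt{\gamma/M}. \tag{8}
$$
To see this, let $\phi_m$ be the joint state of the channel input and the receiver's share for message $m$. The receiver's marginal $\phi$ does not depend on $m$. By Choi's theorem, the map $\xi\mapsto(\operatorname{Tr}\xi)S-\operatorname{Tr}_EW\xi W^\dagger$ is completely positive. Hence $\operatorname{Tr}_EW\phi_mW^\dagger\le S\otimes\phi$. Some element $Q_m$ of the decoding measurement has $\operatorname{Tr}[Q_m(S\otimes\phi)]\le\gamma/M$. For a purification $f$ of this $\phi_m$,
$$
\sqrt c\le\langle Vf,Wf\rangle\le\|Q_m^{1/2}Wf\|+\|(I-Q_m)^{1/2}Vf\|\le\sqrt{\gamma/M}+\sqrt e .
$$

The bound (8) is used in the following form.

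$(\ast)$ *Suppose that such pairs $V,W$ exist along a subsequence of block-lengths, with a fixed $c>0$ and $\gamma=\lceil e^{nR}\rceil$. Suppose also that the excess-distortion probability of $V$ tends to zero along it. Then $C_{\min}(D)\le R$.*

Indeed, use $V$ on the subsequence and any admissible channel at the other block-lengths. The result is admissible, and by (8) its capacity is at most $R$.

*Proof of (a):*

If $R<R^S(D)$, choose $R'>R$ with $p(\lceil e^{nR'}\rceil)\to0$. By (6), $s(\lceil e^{nR}\rceil)\to0$. By (5), the codes constructed above are reliable at rate $R$ over every admissible channel.

If $R>R^P(D,\inf)$, apply $(\ast)$ with $V=W$ the dilation of a source code of rate $R$, using (7) and $c=1$.

*Proof of (b):*

Let $R>R^S(D)$. Along a subsequence there are source codes of rate $R$ with success probability $a\ge c$, for a fixed $c>0$. Average the pair $(J,S)$ of (7) over the group. This preserves (7), the condition $\operatorname{Tr}_BJ=I$, and the success probability. It also makes $J$ commute with every $u_g\otimes u'_g$. By Schur's lemma,
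$$
\operatorname{Tr}_B(\Pi J\Pi)=\operatorname{Tr}_B(J\Pi)=aI .
$$
Write $J=J_W$ and define $V$ by $|V\rangle=a^{-1/2}\Pi|W\rangle$. By (1), $V$ is an isometry and $V^\dagger W=\sqrt a\,I$. Its excess-distortion probability is zero. Thus $(\ast)$ gives $C_{\min}(D)\le R$. Together with (a), this proves (b).

*Proof of (c):*

Let $R>R^W(D)$. There are $c>0$ and source codes of rate $R$ with $P\{a(x)<c\}\to0$ along a subsequence. Let $J_x$ be the output state on input $x$. By (7), $J_x\le S$. Let $w_x$ purify $J_x$, and put
$$
v_x=\begin{cases}a(x)^{-1/2}\,\Pi_xw_x,&a(x)\ge c,\\ w_x,&a(x)<c.\end{cases}
$$
Define $W|x\rangle=w_x\otimes|x\rangle$ and $V|x\rangle=v_x\otimes|x\rangle$, where the last factor belongs to $E$. Then $J_W\le I\otimes S$ and $V^\dagger W\ge\sqrt c\,I$. The excess-distortion probability of $V$ is at most $P\{a(x)<c\}$. By $(\ast)$, $C_{\min}(D)\le R$.

Conversely, let $R<R'<R^W(D)$, and put $M=\lceil e^{nR}\rceil$ and $M'=\lceil e^{nR'}\rceil$. Fix $c>0$. By the definition of $R^W(D)$, there is $\delta>0$ such that, for all large $n$, every source code with $M'$ messages has $P\{a(x)<c\}\ge\delta$. Conditioning $P$ on this event shows that
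$$
\min_{P'\le P/\delta}\ \sum_xP'(x)a(x)\le c
$$
for every such code, where $P'$ ranges over probability distributions.

The vectors $(a(x))_x$ form a convex set, because codes can be mixed by common randomness. By the minimax theorem, a single $P'\le P/\delta$ works for all codes. So the source $P'$ has $p(M')\le c$. By (6), it has $\sqrt{s(M)}\le2\sqrt c$ for large $n$.

Under $P'$, the excess-distortion probability of an admissible channel $b$ is at most $\epsilon(b)/\delta$. Applying (5) to $P'$ gives a code with $M$ messages, using only common randomness, whose error is at most
$$4\epsilon(b)/\delta+40\sqrt c .$$
Let $n\to\infty$ and then $c\to0$. This shows that rate $R$ is achievable over $b$. For a given $b$, the common randomness is removed by fixing a good codebook and discarding the worse half of the messages. ∎

## 5. Relation with the ordinary rate-distortion function

**Theorem 2.** *In (a) and (c), assume that an admissible channel exists.*

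*(a) (Commuting case.) Let the source be classical, with all $\Delta_x$ diagonal in one basis. Then $C_{\min}(D)=R^P(D,\inf)$. This rate is unchanged if only classical deterministic source codes are allowed.*

*(b) (Failure without commutativity.) For the source $U$ and $0\le D<1$, there are a permutation-invariant distortion observable and a channel $b$ with $\epsilon(b)=0$ such that*
$$C(b)=0,\qquad R^P(D)=R^P(D,\inf)=H(p_X).$$

*(c) (Classical source, additive distortion.) Let the source be classical, and let the output consist of $n$ copies of a fixed system. Let $\Delta_x=\sum_{i=1}^n\Delta_{x,i}$, where $\Delta_{x,i}$ acts on the $i$th copy and $0\le\Delta_{x,i}\le\ell I$ for a constant $\ell$. Then*
$$R^P(D+\delta,\inf)\le C_{\min}(D)\le R^P(D,\inf)\quad\text{for all }\delta>0.$$
*In particular, $C_{\min}(D)=R^P(D,\inf)$ outside countably many $D$.*

*(d) (I.i.d. quantum source, additive distortion.) Let the source be $\rho_1^{\otimes n}$ with $\rho_1>0$. Let $\Delta=\sum_id_{A'_iB_i}$ for a fixed single-letter observable $d\ge0$. Assume $D>\min\{\operatorname{Tr}d\omega:\omega_{A'}=\rho_1\}$, and put*
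$$R^I(D)=\min\{I(A';B)_\omega:\ \omega_{A'}=\rho_1,\ \operatorname{Tr}d\omega\le D\},$$
*where $\omega$ ranges over single-letter states. Then*
$$C_{\min}(D)=R^S(D)=R^P(D)=R^I(D).$$
*Further, there is $\alpha>0$, depending only on $\rho_1,d,D$, with the following property. For every $n$ and $M\le e^{nR^I(D)}$, one code with $M$ messages has, over every channel $b$, maximal error at most*
$$
4\epsilon(b)+20\exp\Big(-\alpha n\big(R^I(D)-\tfrac1n\log M\big)^2\Big). \tag{9}
$$

Part (a), with Theorem 1(c), contains the theorem of [1]. It also shows that the technical condition $R^P_U(D)=R^P_U(D,\inf)$ is necessary if the conclusion of [1] is to hold for every admissible channel.

**Proof.**

*Proof of (a):*

Let $R>R^W(D)$ and $M=\lceil e^{nR}\rceil$. Take $c$, $J_x$ and $S$ as in the first half of the proof of Theorem 1(c). In the common eigenbasis, put $q(y)=\langle y|S|y\rangle/M$. If $a(x)\ge c$, the distortion ball of $x$ has $q$-probability $\operatorname{Tr}[\Pi_xS]/M\ge c/M$. Hence $nM$ independent codewords drawn from $q$ all miss it with probability at most $e^{-cn}$.

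The $\liminf$ rate for classical deterministic codes is therefore at most $R^W(D)$. It is at least $R^P(D,\inf)$, and Theorem 1 gives $R^P(D,\inf)\ge C_{\min}(D)=R^W(D)$. So all these quantities coincide.

*Proof of (b):*

Let each output letter have an orthonormal basis indexed by the source alphabet and one more symbol $\star$. For $x\in\mathcal U^n$, put
$$
\chi_x=\frac{|\star^n\rangle+|x\rangle}{\sqrt2},\qquad \Delta_x=n\big(I-|\chi_x\rangle\langle\chi_x|\big).
$$
This distortion is permutation invariant, and $\Pi_x=|\chi_x\rangle\langle\chi_x|$. The channel $b$ with dilation $V|x\rangle=\chi_x\otimes|x\rangle$ has $\epsilon(b)=0$. Apply (8) with $W|x\rangle=|\star^n\rangle\otimes|x\rangle$, $\gamma=1$ and $c=1/2$. This gives $C(b)=0$.

For any source code with $M$ messages, (7) gives
$$
\sqrt{a(x)}=\|J_x^{1/2}\chi_x\|\le\frac{1+\sqrt{\langle x|S|x\rangle}}{\sqrt2}.
$$
By Minkowski's inequality, $\sqrt{p(M)}\le\big(1+\sqrt{M/|\mathcal U^n|}\big)/\sqrt2$. At rates below $H(p_X)$, the success probability is thus at most $1/2+o(1)$. At rate $H(p_X)$, the sender can transmit $x$ itself.

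*A smoothing inequality, used for (c) and (d):*

Fix a single-letter state $\theta>0$ and a constant $\ell$. For $0<t\le1$, put
$$\mathcal M_t(\xi)=(1+t)\xi+\kappa t(\operatorname{Tr}\xi)\theta .$$
The constant $\kappa=\kappa(\theta,\ell)$ can be chosen so that the following holds. If $G^{(n)}=\sum_iG_i$, where $G_i$ is Hermitian, acts on letter $i$ and has norm at most $\ell$, then
$$
e^{tG^{(n)}/2}\,\xi\,e^{tG^{(n)}/2}\le\mathcal M_t^{\otimes n}(\xi)\quad\text{for all }\xi\ge0. \tag{10}
$$
To prove this, write $e^{tG_i/2}=I+tN$, where $\|N\|\le e^{\ell/2}$. Then
$$
(1+t)\xi+(t+t^2)N\xi N-e^{tG_i/2}\xi e^{tG_i/2}=t(I-N)\xi(I-N).
$$
The Choi operator of $\xi\mapsto N\xi N$ has bounded norm. That of $\xi\mapsto(\operatorname{Tr}\xi)\theta$ is $I\otimes\theta>0$. So, for $\kappa$ large enough, $\mathcal M_t$ minus conjugation by $e^{tG_i/2}$ is completely positive. This order between completely positive maps is preserved by tensor products, which proves (10).

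Note also that $\mathcal M_t^{\otimes n}$ multiplies traces by at most $e^{(1+\kappa)tn}$.

*Proof of (c):*

Let $R>R^W(D)=C_{\min}(D)$, and take $c,J_x,S$ as before. Use (10) with $\theta$ maximally mixed and $G_i=-\Delta_{x,i}$. If $a(x)\ge c$, then
$$z_x:=\operatorname{Tr}[J_xe^{-t\Delta_x}]\ge ce^{-tnD},$$
and therefore
$$
J'_x:=z_x^{-1}e^{-t\Delta_x/2}J_xe^{-t\Delta_x/2}\ \le\ S':=c^{-1}e^{tnD}\mathcal M_t^{\otimes n}(S).
$$
In the state $J'_x$, the distortion exceeds $n(D+\delta)$ with probability at most $e^{-tn(D+\delta)}/z_x\le e^{-tn\delta}/c$. Put $J'_x=0$ for the remaining $x$.

The pair $\big(\sum_x|x\rangle\langle x|\otimes J'_x,\ S'\big)$ is feasible in (3) with $\gamma=c^{-1}\lceil e^{nR}\rceil e^{(D+1+\kappa)tn}$. At distortion level $D+\delta$, its value tends to one along the subsequence. By (6),
$$R^P(D+\delta,\inf)\le R+(D+1+\kappa)t .$$
Let $t\to0$ and $R\to C_{\min}(D)$. The upper bound is Theorem 1(a). The last assertion holds because a monotone function has at most countably many discontinuities.

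*Proof of (d), single-letter inequality:*

Write $H(\cdot\|\cdot)$ for relative entropy. For a single-letter state $\omega$, put
$$
f(\omega)=H(\omega\|\rho_1\otimes\omega_B)=-H(A'|B)_\omega-\operatorname{Tr}[\omega_{A'}\log\rho_1].
$$
This function is convex, and equals $I(A';B)_\omega$ when $\omega_{A'}=\rho_1$. By the assumption on $D$, some $\omega>0$ has $\omega_{A'}=\rho_1$ and $\operatorname{Tr}d\omega<D$. The convex program defining $R^I(D)$ therefore has Lagrange multipliers: a number $\lambda\ge0$ and a Hermitian $\Lambda$ on $A'$. Normalize them so that $\operatorname{Tr}\Lambda\rho_1=0$. Then, for all states $\omega$,
$$
f(\omega)\ge\operatorname{Tr}G\omega,\qquad\text{where } G=R^I(D)I+\Lambda+\lambda(DI-d).
$$
Let $G^{(n)}$ and $\Lambda^{(n)}$ be the sums of $G$ and $\Lambda$ over the letters. For an $n$-letter state $\omega$,
$$
\omega\le\rho_1^{\otimes n}\otimes S'\quad\Longrightarrow\quad\operatorname{Tr}G^{(n)}\omega\le\log\operatorname{Tr}S'. \tag{11}
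$$
Indeed,
$$
\log\operatorname{Tr}S'\ \ge\ H\Big(\omega\Big\|\rho_1^{\otimes n}\otimes\frac{S'}{\operatorname{Tr}S'}\Big)\ \ge\ H(\omega\|\rho_1^{\otimes n}\otimes\omega_{B^n})\ \ge\ \sum_if(\omega_{A'_iB_i}).
$$
The first step is operator monotonicity of the logarithm. The second is nonnegativity of relative entropy. The third is $H(A'^n|B^n)\le\sum_iH(A'_i|B_i)$, which follows from strong subadditivity.

*Proof of (d), calculation of $s(\gamma)$:*

Let $(J,S)$ be feasible in (3), with $J\ne0$, and put $\omega=\rho^{1/2}J\rho^{1/2}$. Then $\omega\le\rho_1^{\otimes n}\otimes S$ and $\omega_{A'^n}\le\rho_1^{\otimes n}$. Define
$$
\varphi(t)=\log\operatorname{Tr}[\omega e^{tG^{(n)}}],\qquad
\omega_t=e^{-\varphi(t)}e^{tG^{(n)}/2}\,\omega\,e^{tG^{(n)}/2}.
$$
Use (10) with $\ell=\|G\|$ and with $\theta$ the product of $\rho_1$ and the maximally mixed output state. Replacing any set of letters by $\theta$ leaves the factor $\rho_1^{\otimes n}$ intact. Hence
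$$\omega_t\le e^{-\varphi(t)}\rho_1^{\otimes n}\otimes S_t,\qquad\text{where }\operatorname{Tr}S_t\le\gamma e^{(1+\kappa)tn}.$$
By (11),
$$
\varphi'(t)=\operatorname{Tr}G^{(n)}\omega_t\le\log\gamma+(1+\kappa)nt-\varphi(t).
$$
Multiply by $e^t$ and integrate, using $\varphi(0)\le0$ and $\gamma\ge1$. This gives
$$
\varphi(t)\le t\log\gamma+(1+\kappa)nt^2/2,\qquad0\le t\le1. \tag{12}
$$

Now let $0\le t\le1/2$. The definition of $G$ gives
$$\Pi\le e^{t\lambda(nD-\Delta)}=e^{-tnR^I(D)}\big(e^{t(G-\Lambda)}\big)^{\otimes n}.$$
Write $e^{t(G-\Lambda)}=e^{tG}N_te^{-t\Lambda}$. Taylor expansion gives $N_t=I+O(t^2)$. By the Cauchy–Schwarz inequality,
$$
\operatorname{Tr}\Pi\omega\le e^{-tnR^I(D)}\,\|N_t\|^n\,e^{\varphi(2t)/2}\,\big(\operatorname{Tr}[\omega e^{-2t\Lambda^{(n)}}]\big)^{1/2}.
$$
The last trace is at most $(\operatorname{Tr}\rho_1e^{-2t\Lambda})^n=e^{O(nt^2)}$, because $\operatorname{Tr}\Lambda\rho_1=0$. With (12), this yields
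$$
s(\gamma)\le\exp\big(-nt\delta+\kappa'nt^2\big),\qquad\text{where }\delta=R^I(D)-\tfrac1n\log\gamma .
$$
Here $\kappa'$ depends only on $\rho_1,d,D$, and may be taken larger than $R^I(D)$. For $\delta\ge0$, the choice $t=\delta/(2\kappa')$ is then allowed, and gives
$$s(\gamma)\le e^{-n\delta^2/(4\kappa')}.$$
By (5), this proves (9) with $\alpha=1/(8\kappa')$. Since $p\le s$, it also proves $R^S(D)\ge R^I(D)$.

*Completing the proof of (d):*

The quantum reverse Shannon theorem for tensor-power inputs [22, Theorem 3(a)], combined with teleportation, states the following. If $\omega_{A'}=\rho_1$ and $R>I(A';B)_\omega$, there are entanglement-assisted source codes of rate $R$ whose joint reference-output state is within $o(1)$ of $\omega^{\otimes n}$ in trace distance.

Mix a minimizer for $R^I(D)$ with a small amount of a state of minimum distortion. The result has $\operatorname{Tr}d\omega<D$, and its mutual information is arbitrarily close to $R^I(D)$. The law of large numbers gives $R^P(D)\le R^I(D)$. With Theorem 1(a),
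$$
R^I(D)\le R^S(D)\le C_{\min}(D)\le R^P(D,\inf)\le R^P(D)\le R^I(D).\qquad∎
$$

## 6. Discussion and recapitulation

The covering program (3) and its dual (4) produced a source code and a channel code. Whenever the first cannot succeed with appreciable probability, the second is reliable over every admissible channel. The bound (8) showed that the resulting rates cannot be raised for homogeneous problems or for classical sources.

Source-channel separation follows by the composition argument of [1]. Suppose that some entanglement-assisted encoder and decoder convey the source within distortion $D$ over a general quantum channel $k$. Their composition with $k$ is admissible, and a code for the composition is a code for $k$. Hence $C(k)\ge C_{\min}(D)$. Conversely, $C(k)>R^P(D)$ suffices for compression followed by channel coding. Under the assumptions of Theorem 2(d) these thresholds agree. The entanglement-assisted separation theorem of [6] therefore extends from memoryless to arbitrary finite-dimensional channels. In the example of Theorem 2(b), separation fails: a channel of capacity zero conveys a source which needs rate $H(p_X)$.

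The results also hold for compound channels. Bound (5) is uniform over any family with a common bound $\epsilon(b)\le\epsilon_n\to0$. In Theorem 1(c), the same is true if the common randomness is retained.

For quantum sources, entanglement cannot be dropped. Take a maximally mixed qubit, and let $d$ be the projector orthogonal to its purification. Then $R^I(D)\to2\log2$ as $D\to0$. The noiseless qubit channel is admissible, but its unassisted classical capacity is only $\log2$.

Two matters are not settled here. The amount of shared entanglement has not been optimized. Also, for quantum sources outside Theorem 1(b), (c) and Theorem 2(d), only the two bounds of Theorem 1(a) are proved.

## Appendix A. Intuitive explanation of the quantum duality

This appendix is informal and is not used in the proofs.

Reliable communication at a rate above $R$ is ruled out once the channel overlaps, by a constant on every input, with a source code of rate $R$. The covering problem dual to packing therefore asks only for a constant probability of success.

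Classically, a constant probability of success on each input costs the same rate as success with high probability. The encoder tries several independent codebooks and reports one which works. This is why the ordinary rate-distortion function appears in [1].

With non-commuting distortion observables, this step can fail. In Theorem 2(b), the fixed output $|\star^n\rangle$ passes the test for every $x$ with probability one half. The test acts on the receiver's system and changes its state, so the sender has no successful trial to select. Passing almost surely requires the component $|x\rangle$, which carries the whole source.

For additive distortion, the projection onto low distortion can be replaced by a weak exponential weighting of each letter. By (10), a weighting of strength $t$ costs only $O(t)$ in rate, while it suppresses excess distortion exponentially. The two covering problems then have the same rate again, in the cases covered by Theorem 2(c) and (d).
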